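# A short proof of the qualitative characterization of independence of causal influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Gerven, Lucas and van der Weide characterized the signs of qualitative influences and additive synergies in independence of causal influence (ICI) models with an arbitrary Boolean interaction function. This paper derives both characterizations from one short lemma. At most two signs can occur: one is found by setting all parameters to 1, and the other by letting them tend to 0 together. The proof needs neither induction nor numerical estimates, and it closes a gap in the original argument. We add a sharp bound on how small the parameters need to be. For product synergies, we prove the valid statements of the original paper and correct those that fail.

*Keywords:* Independence of causal influence; Qualitative probabilistic networks; Bayesian networks; Boolean functions

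## 1. Introduction

A Bayesian network needs a conditional distribution for each joint state of the parents of a variable [8]. *Independence of causal influence* (ICI) avoids this exponential cost by passing each cause through its own noisy channel and combining the outputs with a fixed function [4]. The noisy OR is the best-known instance. A designer who considers another function will want to know, before assessing any probabilities, whether a cause makes the effect more likely and whether two causes reinforce each other.

Wellman's *qualitative probabilistic networks* express such questions as signs of influences and additive synergies [9], to which Henrion and Druzdzel added product synergies [5]. Lucas determined these signs for ICI models composed of binary Boolean operators [6]. Van Gerven, Lucas and van der Weide then treated all Boolean functions [3]. Their main result, distributed over Propositions 23–45 and Tables 1 and 2 of [3], is a complete classification of influences and additive synergies. It tells when the function determines the sign, and which signs occur when it does not. For product synergies they state only partial criteria.

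The difficult step in the classification is to find parameters that make an influence positive although some of its contributions are negative. Appendix A of [3] fixes a configuration, divides the causes into three groups with different parameter values, and proceeds through a chain of estimates ending in Bernoulli's inequality. The corresponding proof for additive synergies is omitted. We know of no later proof, and the parameters chosen in [3] do not always work (Example 9).

Here all causes receive the *same* small parameter, and the sign is read from the lowest-order term. This device is familiar from the reliability polynomials of Moore and Shannon [7]. The difference functions, the use of the subset order and the choice of parameters equal to 1 are taken from [3], although none of its results is assumed. We obtain:

1. A single short proof of the full classification, in both directions, for influences and additive synergies.
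2. As supplements, a sharp explicit range of parameters and corrected criteria for product synergies.

Section 2 fixes the notation. Section 3 contains the two lemmas that make up the proof, and Section 4 gives the classification and the supplements. Section 5 compares the argument with the original one. Counterexamples are collected in Appendix A.

## 2. Preliminaries

### 2.1. ICI models

All variables take values in $\{0,1\}$.

**Definition 1** (*ICI model*). An ICI model has causes $C_1,\dots,C_n$, intermediate variables $M_1,\dots,M_n$ and an effect $E=f(M_1,\dots,M_n)$, where the *interaction function* $f$ is any Boolean function. Given the causes, the $M_i$ are independent, and the distribution of $M_i$ depends only on $C_i$:
$$P(M_i=1\mid C_i=0)=0,\qquad P(M_i=1\mid C_i=1)=p_i\in(0,1].$$

These are the assumptions of [3]. We single out one cause $C$, or two causes $C,C'$, with intermediate variables $M,M'$ and parameters $p,p'$. The remaining causes are indexed by a set $N$. A configuration of these causes, or of their intermediate variables, is identified with the set of indices at which it equals 1.

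Given the cause configuration $S\subseteq N$, the intermediate configuration is a subset of $S$. It equals $A\subseteq S$ with probability
$$w_S(A)=\prod_{i\in A}p_i\prod_{i\in S\setminus A}(1-p_i).$$
The conditional expectation of a function $q:2^N\to\mathbb R$ is therefore
$$\mathrm P[q](S)=\sum_{A\subseteq S}q(A)\,w_S(A).\tag{1}$$

### 2.2. Qualitative probabilistic networks

**Definition 2** (*Influences, synergies and signs*). The *qualitative influence* of $C$ on $E$ is described by the function
$$\delta_C(S)=P(E=1\mid C=1,S)-P(E=1\mid C=0,S).$$
For two causes, put $K_{ab}=P(E=1\mid C=a,C'=b,S)$. The *additive synergy* and the *product synergy* for $E=1$ are described by
$$\delta_{C,C'}(S)=K_{11}+K_{00}-K_{01}-K_{10},\qquad \delta^e_{C,C'}(S)=K_{11}K_{00}-K_{01}K_{10}.$$
The *sign* $\sigma(u)$ of a real function $u$ is

- $0$ if $u$ has no nonzero value;
- $+$ if $u$ has a positive value and no negative value;
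- $-$ if $u$ has a negative value and no positive value;
- $\sim$ (*non-monotonic*) if $u$ has both positive and negative values.

An influence or synergy whose sign varies with the parameters is called *ambiguous*.

## 3. Properties of ICI models

### 3.1. General properties

Let $f_u$ be the function on $2^N$ obtained from $f$ by fixing $M=u$. When two causes are singled out, let $f_{uv}$ be obtained by fixing $M=u$ and $M'=v$. Following [3], define
$$g=f_1-f_0,\qquad h=f_{11}+f_{00}-f_{01}-f_{10},$$
$$r(A,B)=f_{11}(A)f_{00}(B)-f_{01}(A)f_{10}(B).$$

**Lemma 3.** *We have $\delta_C=p\,\mathrm P[g]$ and $\delta_{C,C'}=pp'\,\mathrm P[h]$, and*
$$\delta^e_{C,C'}(S)=pp'\sum_{A,B\subseteq S}r(A,B)\,w_S(A)\,w_S(B).\tag{2}$$

**Proof.** The probabilities $P(M=u\mid C=a)$ form the matrix
$$T=\begin{pmatrix}1&0\\1-p&p\end{pmatrix},$$
which satisfies $\det T=p$ and $dT=pd$ for $d=(-1,1)$. Define $T'$ in the same way for $C'$.

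For one cause, let $F$ be the column with entries $\mathrm P[f_u](S)$. Conditioning on $M$ gives $\delta_C(S)=dTF=p\,dF$. For two causes, let $F$ be the matrix with entries $\mathrm P[f_{uv}](S)$. Conditioning on $M,M'$ gives $K=TF(T')^{\mathsf T}$, so
$$\delta_{C,C'}(S)=dKd^{\mathsf T}=pp'\,dFd^{\mathsf T},\qquad \delta^e_{C,C'}(S)=\det K=pp'\det F.$$
Substituting (1) yields the three formulas. $\square$

### 3.2. Analytical tools

**Definition 4** (*Initial sets*). A set $A\subseteq N$ is *initial* for $q$ if $q(A)\ne0$ and $q$ vanishes on all proper subsets of $A$. The *initial sign* $\sigma_0(q)$ is the sign of the restriction of $q$ to its initial sets.

Every set at which $q$ is nonzero contains an initial set. The next lemma is the core of the proof.

**Lemma 5.** *Let $q:2^N\to\mathbb R$.*

(a) *For all parameters, $\sigma(\mathrm P[q])$ equals $\sigma(q)$ or $\sigma_0(q)$.*

(b) *If all $p_i=1$, it equals $\sigma(q)$.*

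(c) *If all $p_i=\varepsilon$ and $\varepsilon>0$ is small enough, it equals $\sigma_0(q)$.*

**Proof.** If all $p_i=1$ then $\mathrm P[q]=q$, which proves (b). For arbitrary parameters and an initial set $A$, the sum (1) has just one nonzero term:
$$\mathrm P[q](A)=q(A)\prod_{i\in A}p_i.\tag{3}$$
Hence, if $\sigma_0(q)$ is $\sim$, so are $\sigma(q)$ and $\sigma(\mathrm P[q])$. If $\sigma_0(q)=0$, then $q=0$ and all three signs are $0$. Replacing $q$ by $-q$ if necessary, we may thus assume that $\sigma_0(q)=+$.

By (3), $\mathrm P[q]$ has a positive value, so its sign is $+$ or $\sim$. In the latter case $q$ must have a negative value, so $\sigma(q)$ is $\sim$ too. This proves (a).

For (c), fix $S$. If $q$ vanishes on all subsets of $S$, then $\mathrm P[q](S)=0$. Otherwise, let $k$ be the least size of a subset of $S$ at which $q$ is nonzero. Every such subset of size $k$ is initial, so $q$ is positive there. As $\varepsilon\to0$,
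$$\varepsilon^{-k}\,\mathrm P[q](S)=\sum_{\substack{A\subseteq S\\|A|\ge k}}q(A)\,\varepsilon^{|A|-k}(1-\varepsilon)^{|S|-|A|}\ \longrightarrow\sum_{\substack{A\subseteq S\\|A|=k}}q(A)>0.$$
There are finitely many $S$, so $\mathrm P[q]\ge0$ for all small $\varepsilon$, and its sign is $+$. $\square$

## 4. Qualitative properties of ICI models

### 4.1. Qualitative influences and additive synergies

The classification in [3] uses two conditions. Condition $V_q^+$ says that, for some set $A$, we have $q(A)>0$ and $q\ge0$ on all subsets of $A$. Condition $V_q^-$ means $V_{-q}^+$.

A set witnessing $V_q^+$ contains an initial set, where $q$ must be positive. Conversely, an initial set with a positive value is itself a witness. Thus *$V_q^+$ holds exactly when $q$ is positive at some initial set*, and $V_q^-$ holds exactly when $q$ is negative at one.

**Theorem 6.** *Fix any interaction function, and let $(\delta,q)$ be $(\delta_C,g)$ or $(\delta_{C,C'},h)$. As the parameters range over $(0,1]^n$, the signs attained by $\delta$ are exactly $\sigma_0(q)$ and $\sigma(q)$, as listed in Table 1. In particular, there are parameters for which the sign of $\delta$ is*

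- *$0$ if and only if $q=0$;*
- *$+$ if and only if $V_q^+$ holds and $V_q^-$ fails;*
- *$-$ if and only if $V_q^-$ holds and $V_q^+$ fails;*
- *$\sim$ if and only if $q$ has both positive and negative values.*

**Table 1.** Attained signs. The last column gives the corresponding propositions of [3] for influences and for additive synergies.

| Condition | $\sigma_0(q)$ | $\sigma(q)$ | Signs attained | In [3] |
|---|---|---|---|---|
| $q=0$ | $0$ | $0$ | $0$ | 23, 37 |
| $V_q^+$ and $V_q^-$ | $\sim$ | $\sim$ | $\sim$ | 27, 41 |
| $V_q^+$ and $q\ge0$ | $+$ | $+$ | $+$ | 28, 42 |
| $V_q^+$, not $V_q^-$, some $q(A)<0$ | $+$ | $\sim$ | $+$ and $\sim$ | 30, 43 |
| $V_q^-$ and $q\le0$ | $-$ | $-$ | $-$ | 33, 44 |
| $V_q^-$, not $V_q^+$, some $q(A)>0$ | $-$ | $\sim$ | $-$ and $\sim$ | 34, 45 |

**Proof.** By Lemma 3, $\delta$ is a positive multiple of $\mathrm P[q]$, so Lemma 5 gives the first assertion. Table 1 lists all possible pairs $(\sigma_0(q),\sigma(q))$, and the four equivalences are read off from it. $\square$

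The four equivalences contain the converse constraints in Tables 1 and 2 of [3]. The fourth and sixth rows of Table 1 are the ambiguous cases. In [3], the hypothesis that the opposite condition $V_q^\mp$ fails appears in the case distinction surrounding the propositions on influences, and is not repeated in the displayed statements. The second row shows that it is necessary.

As an illustration, suppose that either of two drugs cures a patient, but that they neutralize each other when both take effect. Then $f$ is the exclusive OR of $M$ and $M_1$, with $g(\emptyset)=1$ and $g(\{1\})=-1$. The only initial set is $\emptyset$, so the attainable signs are $+$ and $\sim$. Indeed, $\delta_C(\emptyset)=p$ and $\delta_C(\{1\})=p(1-2p_1)$.

### 4.2. Explicit parameters

The proof of the classification is complete. For model design it is also useful to know how small the parameters need to be. This follows from a union bound over minimal sets, a standard tool in reliability theory [1].

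**Proposition 7.** *In Theorem 6, put $b=1$ for an influence and $b=2$ for an additive synergy. If*
$$\pi:=\prod_{i\in N}(1-p_i)\ge\frac{b}{b+1},$$
*then $\sigma(\delta)=\sigma_0(q)$. For any parameters that violate this inequality, the conclusion fails for some interaction function.*

**Proof.** The values of $q$ are integers between $-b$ and $b$. As in Lemma 5, we may assume that $\sigma_0(q)=+$, and need only show that $\mathrm P[q](S)\ge0$ for each $S$.

Let $R$ be a random subset of $S$ with distribution $w_S$. Put $\alpha=P(R\text{ is initial})$ and $\beta=P(q(R)\ne0)$. For each $A$ we have $P(R=A)\ge\pi P(R\supseteq A)$. Since $q(R)\neq0$ implies that $R$ contains an initial set, summing over the initial sets gives $\alpha\ge\pi\beta$. Therefore
$$\mathrm P[q](S)\ge\alpha-b(\beta-\alpha)\ge\bigl((b+1)\pi-b\bigr)\beta\ge0.$$

For the last assertion, take $q(\emptyset)=1$ and $q(A)=-b$ for all $A\ne\emptyset$. Then $\sigma_0(q)=+$ and $\mathrm P[q](N)=(b+1)\pi-b<0$. For $b=1$, this $q$ arises when $f$ equals $M$ at $A=\emptyset$ and $\neg M$ elsewhere. For $b=2$, it arises when $f$ equals $M\wedge M'$ at $A=\emptyset$ and their exclusive OR elsewhere. $\square$

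### 4.3. Product synergies

Formula (2) is an instance of the quadratic form studied by Druzdzel and Henrion [2]. Let $r_S$ be the restriction of $r$ to pairs of subsets of $S$.

**Proposition 8.** *If $r_S\ge0$, then $\delta^e_{C,C'}(S)\ge0$. If moreover $r_S$ is not identically zero and $p_i<1$ for all $i\in S$, then $\delta^e_{C,C'}(S)>0$. The same holds with $-r_S$ and $-\delta^e_{C,C'}$ in place of $r_S$ and $\delta^e_{C,C'}$.*

**Proof.** The weights in (2) are non-negative, and they are all positive when $p_i<1$ for all $i\in S$. $\square$

Thus $r=0$ gives a zero product synergy, and a non-monotonic one requires $r$ to take both signs. These are Proposition 51 and the last row of Table 3 in [3]. If the parameters are below 1 and $\sigma(r)$ is $+$ or $-$, the product synergy has that sign. These are Propositions 55 and 56 of [3], with a restriction on the parameters that cannot be dropped (Example 11).

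Lemmas 52 and 53, Proposition 54 and the other rows of Table 3 in [3] use conditions $V_r^\pm$, defined like $V_q^\pm$ but on pairs of sets. These statements are false (Example 10). Proposition 8 repairs them for parameters below 1, with $V_r^\pm$ replaced by the condition that $\sigma(r_S)=\pm$ for some $S$. That condition forces a value of the corresponding sign, so the two conditions together force a non-monotonic synergy. Proposition 57 of [3] only labels the undecided cases.

The results for $E=0$ follow on replacing $f$ by $\neg f$, which exchanges the two values of $E$.

## 5. Discussion

The classification of influences and additive synergies comes down to two signs of a difference function: its sign on all sets and its sign on the initial sets. If they agree, the parameters do not affect the qualitative behavior. If they differ, both occur and no other sign does.

The argument is shorter than that of [3] in three places. Identity (3) replaces the induction for the zero sign and the separate lemmas for positive and negative contributions. One limit replaces the parameter construction and the estimates of its appendix; since the limit is taken for each $S$, all initial sets are handled at once. Finally, Lemma 5 holds for every real function, so additive synergies need no second proof.

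Product synergies behave differently because the terms $r(A,B)$ and $r(B,A)$ have equal weight in (2) and may cancel. As in [3], the criteria given for them are not a complete classification.

## Appendix A

The following examples support the remarks about [3]. They are not used in the proofs above.

**Example 9** (*The original choice of parameters*). The proof of Lemma 32 in [3] takes a witness $A$ of $V_g^+$ and sets $p_i=1$ for $i\in A$. It assumes that $g$ is non-negative on all sets incomparable with $A$, which need not hold even when $V_g^-$ fails. Let $N=\{1,2,3,4\}$ and
$$g(\{1,2\})=g(\{3,4\})=1,\qquad g(\{1,3,4\})=g(\{1,2,3\})=-1,$$
with $g=0$ elsewhere. This is realized by taking $f_1$ and $f_0$ to be the indicators of $g=1$ and $g=-1$. Condition $V_g^-$ fails, and the witnesses of $V_g^+$ are $\{1,2\}$ and $\{3,4\}$. However,
$$\mathrm P[g](\{1,3,4\})=p_3p_4(1-2p_1),\qquad \mathrm P[g](\{1,2,3\})=p_1p_2(1-2p_3).$$
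Setting the parameters to 1 on either witness makes the influence non-monotonic, whatever the other parameters are.

**Example 10** (*The conditions $V_r^\pm$*). Let $N=\{1,2\}$. Let $f$ equal $M\vee M_1$ when $M_2=0$, and $M\Leftrightarrow M'$ when $M_2=1$. Then
$$r(\emptyset,\emptyset)=0,\qquad r(\emptyset,\{1\})=1,\qquad r(\{1\},\emptyset)=-1,$$
so both $V_r^+$ and $V_r^-$ hold. Put $x_i=p_i$ if $i\in S$ and $x_i=0$ otherwise. Then
$$\frac{\delta^e_{C,C'}(S)}{pp'}=x_2+x_1(1-x_2)-x_1(1-x_2)^2=x_2+x_1x_2(1-x_2).$$
The product synergy has sign $+$ for all parameters. This contradicts Lemma 53, Proposition 54 and the positive row of Table 3 in [3]. Replacing $M$ by $\neg M$ in $f$ negates both $r$ and the synergy, which contradicts Lemma 52 and the negative row. For $N=\{1\}$ and $f=M\vee M_1$, the three displayed values of $r$ are unchanged and the synergy vanishes, which contradicts the zero row.

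**Example 11** (*Parameters equal to 1*). Let $N=\{1\}$, and let $f=1$ exactly when $M=M'=M_1$. Then $r(\{1\},\emptyset)=1$ and $r=0$ elsewhere, so $\sigma(r)=+$. Yet $\delta^e_{C,C'}(\emptyset)=0$ and $\delta^e_{C,C'}(\{1\})=pp'p_1(1-p_1)$, so the product synergy is zero when $p_1=1$. Replacing $M$ by $\neg M$ in $f$ gives the same conclusion with $\sigma(r)=-$.
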